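# SHARP POISSON RATES FOR MONTE CARLO GLOBAL SEARCH WITH FOUR STORED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study adaptive random search for the unique interior minimizer of a function on a $d$-dimensional ball. A search has rate $\lambda$ if, near the minimizer, its first $n$ observations are asymptotically a Poisson process of intensity $\lambda(n)$. Assuming only a bound in probability on the location error of simple Monte Carlo, we give a necessary and sufficient condition for a rate to be attainable, under mild regularity conditions on the bound and the rate. Every such attainable rate is attained with four stored observations, and the necessity holds even with unlimited memory. In particular, under Calvin's (1999) assumption, arbitrarily high polynomial acceleration requires no growth in memory.

## 1 INTRODUCTION

Consider a Borel function $f$ on the closed unit ball $A\subset\mathbb R^d$ whose global minimum is attained at a single point $t^*$, interior to $A$. An algorithm observes the values of $f$ at points $t_1,t_2,\ldots\in A$, each a measurable function of the earlier observations and of auxiliary randomization. It has *memory* $M$ if it carries at most $M$ pairs $(t_i,f(t_i))$ from one step to the next. As in Calvin (1999), stored numbers are exact and the sampling rule may depend on the step number.

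Write $|\cdot|$ for volume, $b=|A|$, and $B(x,r)$ for a closed ball. Given positive numbers $\lambda(n)$, put

$$N_n^T(E)=\#\{s\le n:\ \lambda(n)^{1/d}(t_s-t^*)\in E\},\qquad E\subset B(0,T).$$

The algorithm has *rate* $\lambda$ on $f$ if, for every $T>0$, $N_n^T$ converges in distribution to a unit-intensity Poisson process $N^T$ on $B(0,T)$. A rate is *attainable* on a class if one algorithm has that rate on every member. Independent uniform sampling has rate $n/b$.

Let $U_m^*$ be the best of $m$ independent uniform points of $A$. Throughout, ties go to the earliest point. Calvin (1999), extending Calvin (1997), assumed that

$$m^{(1-\delta)/d}\|U_m^*-t^*\|\xrightarrow{P}0 \tag{1}$$

for each $\delta\in(0,1)$. His main theorem gives, with memory $M$, a rate of order $n^{\gamma}$, where

$$\gamma=\frac{1-(1-\delta)^M}{\delta}<\min\{M,1/\delta\}.$$

This leaves open whether higher rates need more memory, and which rates are possible at all.

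We answer both questions for the regular rates defined in Section 3. Suppose that $\|U_m^*-t^*\|^d=o_P(\kappa(m)/m)$, where $\kappa$ increases to infinity and $\kappa(m)/m$ is nonincreasing. With $\tau=\lambda/\lambda'$, we prove that $\lambda$ is attainable on this class exactly when

$$\kappa(\lambda(n))\,\log\Big(1+\frac{n}{\tau(n)}\Big)=O(\tau(n)), \tag{2}$$

and that memory four then suffices. For example, (1) for a single $\delta$ gives the rate $n^{1/\delta}$. Calvin's construction with that $\delta$ reaches this rate for no finite $M$, and no algorithm improves its order.

Other work bounds the error under stronger geometric assumptions. Markov monotone search (Nekrutkin and Tikhomirov 1993) stores one point. A version of it reaches accuracy $\epsilon$ in $O(|\log\epsilon|\log|\log\epsilon|)$ steps when a fixed fraction of every small ball about $t^*$ is better than all points outside the ball; see Zhigljavsky and Žilinskas (2008). Tikhomirov (2011) gives a lower bound of order $|\log\epsilon|$ for symmetric Markov searches. Tree searches use growing memory. For near-optimality dimension zero, they achieve error $e^{-cn}$ with known smoothness (Munos 2011) and $e^{-cn/\log n}$ without it (Bartlett, Gabillon, and Valko 2019). For geometric convergence of evolution strategies, on scaling-invariant functions or to local minima, see Auger and Hansen (2013) and Gissler (2026). These results do not give a Poisson limit. Nor do they apply under (1) alone, which allows small parts of each sublevel set to lie far from $t^*$.

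Section 2 introduces the function classes. Section 3 constructs the algorithm and states the results. Sections 4 and 5 prove the two halves of the main theorem, and Section 6 treats special classes. All results are asymptotic for a fixed $f$, and we have not tuned the constants for computation.

## 2 SIMPLE MONTE CARLO SEARCH

A *gauge* is a positive, nondecreasing, unbounded function $\kappa$ on $[1,\infty)$ such that $\kappa(m)/m$ is nonincreasing. Let $\mathcal F_\kappa$ be the class of objective functions for which

$$\frac{m}{\kappa(m)}\|U_m^*-t^*\|^d\xrightarrow{P}0 .$$

We also use the following classes.

- $\mathcal C_\delta$ is defined by (1) for one $\delta$, and so corresponds to $\kappa(m)=m^\delta$. Calvin's class is $\mathcal C=\bigcap_{0<\delta<1}\mathcal C_\delta$.
- $\mathcal T$ consists of the functions for which $m\|U_m^*-t^*\|^d$ is tight. It lies in every $\mathcal F_\kappa$.
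- $\mathcal R$ consists of the functions for which there is $c>0$ such that $f(x)<f(y)$ whenever $\|x-t^*\|<c\|y-t^*\|$.

For $f\in\mathcal R$, the best point of a finite set is at most $1/c$ times as far from $t^*$ as the nearest one. Hence $\mathcal R\subset\mathcal T$. The class $\mathcal R$ contains every $f$ for which $f(x)-f(t^*)$ lies between two positive multiples of the same positive power of $\|x-t^*\|$.

Our assumption concerns sampling from all of $A$. The first lemma transfers it to a smaller ball.

**Lemma 1** *Let $B\subset A$ be a ball with $p=|B|/b\le1/4$, and let $Y_m$ be the best of $m$ independent uniform points of $B$. For Borel $E\subset B$ and $M=\lfloor m/(2p)\rfloor$,*

$$P(Y_m\notin E)\le 8P(U_M^*\notin E).$$

**Proof.** Let $\mu$ be uniform on $B$. Put $u(x)=\mu(f>f(x))$, $v(x)=\mu(f\ge f(x))$, and $q_k=P(Y_k\notin E)$. Summing over the index of the best point gives

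$$\frac{q_k}{k}=\int_{B\setminus E}\frac1k\sum_{i=1}^k u^{i-1}v^{k-i}\,d\mu=\int_{B\setminus E}\int_0^1\big(u+s(v-u)\big)^{k-1}ds\,d\mu ,$$

which is nonincreasing in $k$.

Among $M$ uniform points of $A$, let $X$ be the number in $B$. If $U_M^*\in E$, then $U_M^*$ is also the best of these $X$ points. Therefore

$$P(U_M^*\notin E)\ge \mathbb E[q_X;1\le X\le m]\ge\frac{q_m}{m}\mathbb E[X;X\le m]=\frac{q_m}{m}\,Mp\,P\big(\mathrm{Bin}(M-1,p)<m\big).$$

Here $m/4\le Mp\le m/2$, and the last probability is at least $1/2$ by Markov's inequality. ∎

## 3 ADAPTIVE MONTE CARLO WITH FIXED MEMORY

Call a positive $C^1$ function $\lambda$ on a half-line *regular* if $\lambda'$ and $\tau=\lambda/\lambda'$ are both nondecreasing and tend to infinity, and $\tau(2s)=O(\tau(s))$. Examples are $as^\gamma$ with $\gamma>1$, $\exp(s^\gamma)$ with $0<\gamma<1$, $\exp(as/\log s)$, and $\exp(s/\log\log s)$.

Convexity gives $\lambda(s)\le\lambda(s_0)+(s-s_0)\lambda'(s)$ for a fixed $s_0>0$, so $\tau(s)\le s$ eventually. Thus, for large $s$ and all $h\ge0$,

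$$\tau(s)\le s,\qquad \frac{\lambda(s+h)}{\lambda(s)}\ge\frac{s+h}{s},\qquad \frac{\lambda'(s+h)}{\lambda'(s)}\le\frac{\lambda(s+h)}{\lambda(s)}\le e^{h/\tau(s)}. \tag{3}$$

Fix a regular $\lambda$ with $\tau(s)/\log(1+s/\tau(s))\to\infty$, a property that follows from (2). The algorithm maintains two centers. The *leader* follows $t^*$ through a sequence of shrinking balls. Because it may lose $t^*$, a *scout* repeatedly starts afresh, catches up, and replaces it. Each center moves only part of the way toward the best point of a batch, so occasional misleading batches do little harm. This smoothing is familiar from the cross-entropy method (Rubinstein and Kroese 2004); see also Meunier et al. (2021) on averaging good points.

**Rounds and cycles.** Let $\theta=1/200$. Starting from an even integer $n_0$, define

$$\ell_j=2\lfloor\tau(n_j)/4\rfloor,\qquad n_{j+1}=n_j+\ell_j,$$

$$r_j=\big(b\lambda'(n_j)\big)^{-1/d},\qquad m_j=\Big\lfloor\frac{\theta\ell_j}{\log(e^2n_{j+1}/\ell_j)}\Big\rfloor .$$

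Take $n_0$ so large that every $m_j\ge1$ and that, from $n_0$ on, (3) holds, $\tau\ge8$, $\lambda\ge1$, and $b\lambda'\ge4$. Then $\ell_j$ is nondecreasing, and

$$\frac{\tau(n_j)}4\le\ell_j\le\frac{\tau(n_j)}2,\qquad \lambda'(n_{j+1})\le2\lambda'(n_j),\qquad \frac{r_j}2\le r_{j+1}\le r_j. \tag{4}$$

*Round* $j$ consists of steps $n_j+1,\ldots,n_{j+1}$. Let $J_0=0$, $J_{k+1}=\min\{j:n_j\ge2n_{J_k}\}$, and $S_k=n_{J_k}$. *Cycle* $k$ consists of rounds $J_k,\ldots,J_{k+1}-1$. Note that $2S_k\le S_{k+1}\le3S_k$.

**Stages.** For $i<J_{k+1}$, a center $x$ performs *stage* $i$ in cycle $k$ by running

$$g=\lceil\log(e^2S_{k+1}/\ell_i)\rceil\ge2$$

batches. Each batch draws $m_i$ independent uniform points from $B(x,r_i)$, finds the best one $y$, and updates

$$x\leftarrow x+\frac2g(y-x).$$

A random draw that lands in $A$ is a *trial*. Any other draw is discarded, and a fixed boundary point $z_0$ is observed in its place. If a batch has no trial, take $y=x$. Centers therefore stay in $A$.

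The memory model stores only observations. To comply, we end each batch with one extra step, say step $s$, that observes and stores $(1-1/s)z_0+x/s$ for the new center $x$. The timetable below is deterministic, so $x$ can be recovered from this point.

**Timetable.** Let $i_k$ be the largest $i\le J_k$ with $\lambda(n_i)+1\le\theta\ell_{J_k}$. It exists for all large $k$, and $i_k\to\infty$. Before the first cycle for which it exists, use simple Monte Carlo, and take $t_1$ as the initial leader.

In cycle $k$, the scout begins with a *starting batch* of $\lfloor\lambda(n_{i_k})\rfloor$ uniform points of $A$, whose best point becomes its center. It then performs stages $i_k,\ldots,J_{k+1}-1$ in order. The odd steps of round $j$ are allotted as follows.

1. The leader performs stage $j$.
2. The scout runs as many whole batches as fit, without going beyond stage $j$.
3. Any remaining odd steps observe $z_0$.

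At the end of the cycle, the scout becomes the leader. Lemma 2 shows that it finishes in time.

**Even steps.** Let $a_s$ be the reciprocal volume of the ball sampled at step $s$, with $a_s=0$ if there is no draw. At an even step $s$ of round $j$, draw uniformly from the ball about the leader for which

$$a_s=\lambda(s)-\lambda(s-2)-a_{s-1}. \tag{5}$$

Since $0\le a_{s-1}\le\lambda'(n_j)$, (4) gives $\lambda'(n_j)\le a_s\le4\lambda'(n_j)$. The radius of this ball is thus between $r_j/4$ and $r_j$. The $a_s$ are deterministic, and

$$\sum_{s\le n}a_s\sim\lambda(n),\qquad \max_{s\le n}a_s=O(\lambda'(n)). \tag{6}$$

The algorithm reports $t_n^*$, the best trial so far. Batches never overlap, so it stores four observations: one for each center, the best of the current batch, and $t_n^*$. The last has no effect on the sampling. Function values are used only in comparisons, and the construction does not involve $\kappa$.

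Our main result says that this algorithm succeeds on $\mathcal F_\kappa$ whenever any algorithm does.

**Theorem 1** *Let $\lambda$ be regular and let $\kappa$ be a gauge.*

*(a) Suppose that (2) holds. For the algorithm above, every $f\in\mathcal F_\kappa$, and every $T>0$, the law of $N_n^T$ converges to that of $N^T$ in total variation. If also every set $\{f=y\}$ has volume zero, then*

$$d_{TV}\big(t_n^*,\,U^*_{\lfloor b\lambda(n)\rfloor}\big)\to0. \tag{7}$$

*(b) Suppose that (2) fails. For every algorithm, with any amount of memory, there is a $C^\infty$ function $f\in\mathcal F_\kappa$ such that, along a deterministic subsequence,*

$$\lambda(n)\min_{s\le n}\|t_s-t^*\|^d\to\infty\quad\text{almost surely}.$$

*In particular, $\lambda$ is not attainable on $\mathcal F_\kappa$.*

By (7), limit laws for the best point of simple Monte Carlo carry over to the adaptive algorithm, with $b\lambda(n)$ as the sample size. For the special classes we obtain the following.

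**Theorem 2** *Let $\lambda$ be regular.*

*(a) On $\mathcal C_\delta$, the rate $an^\gamma$, with $a>0$ and $\gamma>1$, is attainable if and only if $\gamma\le1/\delta$. Every attainable regular rate is $O(n^{1/\delta})$.*

*(b) On $\mathcal C$, $\lambda$ is attainable if and only if $\log\lambda(n)=O(\log n)$.*

*(c) On $\mathcal T$, $\lambda$ is attainable if and only if $\tau(n)/\log n\to\infty$.*

*(d) On $\mathcal R$, $\lambda$ is always attainable. Moreover, a nondecreasing sequence, regular or not, can be the rate of an algorithm on even one function only if $\lambda(n+1)/\lambda(n)\to1$.*

*Each attainable regular rate in (a)–(d) is attained with memory four, and with the conclusions of Theorem 1(a).*

For an example, let $f$ be continuous, and $C^2$ near $t^*$ with positive definite Hessian $D$. Then $f\in\mathcal R$, and its small sublevel sets are asymptotically ellipsoids. For any regular $\lambda$, such as $\exp(n/\log\log n)$, the Poisson limit in part (d) gives

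$$P\Big(\lambda(n)^{2/d}\big(f(t_n^*)-f(t^*)\big)>y\Big)\to\exp\Big(-\frac{b\,(2y)^{d/2}}{\sqrt{\det D}}\Big),\qquad y>0 .$$

## 4 PROOF OF THE POISSON LIMIT

In this section (2) holds and $f\in\mathcal F_\kappa$.

**Lemma 2** *The scout finishes all its stages within its cycle, and the leader's stage fits in each round.*

**Proof.** Stage $i$ in cycle $k$ takes

$$g(m_i+1)\le4\theta\ell_i\,\frac{\log(e^2S_{k+1}/\ell_i)}{\log(e^2n_{i+1}/\ell_i)}\le4\theta\ell_i\Big(1+\log\frac{S_{k+1}}{n_{i+1}}\Big)$$

steps. For $i\ge J_k$ this is at most $9\theta\ell_i$, which proves the claim about the leader. The scout's total work is at most

$$\theta\ell_{J_k}+4\theta\int_0^{S_{k+1}}\Big(1+\log\frac{S_{k+1}}s\Big)ds\le25\theta S_k=\frac{S_k}8 .$$

Every batch available in round $j$ takes at most $\theta\ell_j$ steps. If the scout does not finish stage $j$ in that round, it therefore works for at least $(1/2-10\theta)\ell_j>\ell_j/4$ steps. The cycle has length at least $S_k$, so this cannot happen in every round. Once the scout finishes stage $j$ in round $j$, it keeps up in all later rounds, since $18\theta<1/2$. ∎

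Call a performance of stage $i$ *successful* if $\|x-t^*\|$ is at most $r_i/16$ at its start, at most $r_i/8$ throughout, and at most $r_i/32$ at its end. Let $G_k$ be the event that all stages performed in cycle $k$ are successful.

**Lemma 3** $P(G_k)\to1$.

**Proof.** By (2) and (4), $\kappa(\lambda(n_i))=O(m_i)$. Put $M_i=\lfloor m_i/(2r_i^d)\rfloor$. Then $M_i\to\infty$, and $M_i\le\lambda(n_i)$ because $b<6$. Hence $\kappa(M_i)/M_i=O(r_i^d)$, and so

$$\epsilon_i:=8P\big(\|U_{M_i}^*-t^*\|>r_i/128\big)\to0 .$$

Call a batch of stage $i$ *bad* if it starts with $\|x-t^*\|\le r_i/8$ and has $\|y-t^*\|>r_i/128$. For large $i$, the ball of a batch with such a start lies in $A$. By Lemma 1, each batch is then bad with conditional probability at most $\epsilon_i$, given the past. The probability of at least $g/200$ bad batches in the stage is at most

$$2^g\epsilon_i^{g/200}=\rho_i^g,\qquad \rho_i:=2\epsilon_i^{1/200}\to0 .$$

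Suppose that there are fewer bad batches and that the stage starts within $r_i/16$ of $t^*$. A bad batch has $\|y-t^*\|\le9r_i/8$. By induction, the center $x_h$ after $h$ batches satisfies

$$\|x_h-t^*\|\le\Big(1-\frac2g\Big)^h\frac{r_i}{16}+\frac{r_i}{128}+\frac{g}{200}\cdot\frac2g\cdot\frac{9r_i}8\le\frac{r_i}8 .$$

At $h=g$ the middle expression is at most $(e^{-2}/16+1/128+9/800)r_i<r_i/32$. The stage is therefore successful. Since $r_i/32\le r_{i+1}/16$, the next stage starts correctly.

Once $e\rho_i\le1$, we have $\rho_i^g\le e\rho_ie^{-g}\le\rho_i\ell_i/S_{k+1}$. These bounds, summed over the stages of either center in cycle $k$, total at most $\sup_{i\ge i_k}\rho_i$, which tends to zero.

Finally, the size $M=\lfloor\lambda(n_{i_k})\rfloor$ of the starting batch satisfies $\kappa(M)/M=O(r_{i_k}^d)$ by (2). The scout thus starts within $r_{i_k}/16$ of $t^*$ with probability tending to one. The leader of cycle $k$ is the scout of cycle $k-1$, so the lemma follows. ∎

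For a step $n$ in round $j$, let $H_n=B(t^*,r_j/8)$.

**Lemma 4** *Let $D_n\subset A$ be deterministic Borel sets with $\lambda(n)|D_n|=O(1)$ and $\lambda(n)|D_n\setminus H_n|\to0$. The point process of trials in $D_n$ up to step $n$ is within $o(1)$, in total variation, of a Poisson process of intensity $\lambda(n)$ on $D_n$.*

**Proof.** The draw at step $s$ has conditional density at most $a_s$. By (6), the expected number of trials in $D_n\setminus H_n$ tends to zero. The same holds for the Poisson process, so we may assume that $D_n\subset H_n$.

Let $n$ lie in cycle $k$, and fix $h\ge1$. By (3) and (6), the expected number of trials in $D_n$ up to step $S_{k-h}$ is

$$O\big(\lambda(S_{k-h})/\lambda(n)\big)=O(2^{-h}).$$

The event $G_{k-h}\cap\cdots\cap G_k$ has probability tending to one. On it, for large $n$, every ball sampled at a step $s\in(S_{k-h},n]$ contains $H_n$. Indeed, apart from $A$ itself, each such ball has radius at least $r_i/4$ and center within $r_i/8$ of $t^*$, for some $i\le j$.

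For these steps, let $\pi_s$ be the point process consisting of the draw at step $s$ if it lies in $D_n$, and empty otherwise. The past determines whether the ball sampled at step $s$ contains $H_n$. If it does, then given the past, $\pi_s$ is one uniform point of $D_n$ with probability $p_s=a_s|D_n|$, and is otherwise empty. If it does not, replace $\pi_s$ by a fresh variable with that law. The modified variables are independent, and they all agree with the originals with probability tending to one.

As in Le Cam (1960), the Bernoulli and Poisson laws with mean $p_s$ differ by at most $p_s^2$ in total variation. The sum of the modified variables is therefore within $\sum p_s^2=O(1/\tau(n))$ of a Poisson process on $D_n$ with intensity

$$\sum_{S_{k-h}<s\le n}a_s=\lambda(n)\big(1+O(2^{-h})+o(1)\big).$$

Let $n\to\infty$ and then $h\to\infty$. ∎

**Proof of Theorem 1(a).** We have $\lambda(n)r_j^d\ge\tau(n_j)/b\to\infty$. Thus $D_n=B(t^*,T\lambda(n)^{-1/d})$ eventually lies in $H_n$, and Lemma 4 applies.

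The observations that are not trials converge to $z_0\ne t^*$. By induction on the updates, every center has an atomless law, so almost surely none of these observations equals $t^*$. They are therefore at a positive distance from $t^*$, and they miss $D_n$ with probability tending to one. This proves the first claim.

For (7), take $D_n$ to be a sublevel set of volume $T/\lambda(n)$, and let $M=\lfloor\lambda(n)\rfloor$. On $D_n$, the density of $U_M^*$ is at least

$$\frac Mb\Big(1-\frac{|D_n|}{b}\Big)^{M-1}\ge c_T\lambda(n)$$

for large $n$, with $c_T>0$. By (2), $\kappa(M)/M=O(1/\lambda'(n))=O(r_j^d)$. Hence

$$c_T\lambda(n)|D_n\setminus H_n|\le P(U_M^*\notin H_n)\to0,$$

and Lemma 4 applies again.

A uniform sample of size $\lfloor b\lambda(n)\rfloor$ has the same Poisson approximation on $D_n$. In both samples, the best point lies in $D_n$ unless $D_n$ is missed, which has probability $e^{-T}+o(1)$. The upper limit of the distance in (7) is therefore at most $e^{-T}$, and $T$ is arbitrary. ∎

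## 5 LIMITS OF ACCELERATION

We hide the minimizer at the end of a path in a binary tree. At each level, a better branch may exist and yet be overlooked. The resulting logarithmic cost per level is analogous to the lower bounds for noisy queries of Feige et al. (1994). We then use the standard device of nesting finite instances in a single function. For asymptotic lower bounds in other optimization settings, see Hinder and Jiang (2026).

Cubes are open, and subdivisions ignore boundaries. Let $\widehat Q$ be the cube concentric with $Q$ and of half its side. Fix a smooth function $\chi_Q$ with values in $[0,1]$, compactly supported in $Q$ and equal to one on $\widehat Q$.

Let $L\ge2$ be an integer, and let $K$ be the $d$th power of an integer at least two. A *maze* in a root cube $Q_\emptyset$ is built as follows. For each binary word $\omega$ of length less than $L$, divide $Q_\omega$ into $3^d$ equal cubes and name three of them $Q_{\omega0}$, $Q_{\omega1}$, and $R_\omega$. Divide each $R_\omega$ into equal cubes called *cells*, whose number is chosen later. Then make these independent choices.

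- Mark each cell with probability $1/K$.
- Choose $\xi$ uniformly from $\{0,1\}^L$.
- Choose uniformly one of the $K$ equal subcubes of $Q_\xi$, and call it the *target* $Q'$.

A word $\omega$ is *live* if $\omega_i\le\xi_i$ at each of its positions. Let $\mathrm{rk}(\omega)\in\{1,\ldots,2^L-1\}$ be its lexicographic rank among the words of length less than $L$, a word preceding its extensions. Define

$$\psi=\sum_{\omega\text{ live}}\mathrm{rk}(\omega)\sum_{\text{marked cells }c\subset R_\omega}\chi_c .$$

**Lemma 5** *There is a function $\eta$, with $\eta(L)\to0$ as $L\to\infty$, such that any algorithm making $n\le KL(\log L)/24$ observations of $\psi$ visits $Q'$ with probability at most $\eta(L)$.*

**Proof.** Condition on the algorithm's randomization. When it visits a cell $c\subset R_\omega$, reveal one bit, saying whether $c$ is marked and $\omega$ is live. This bit determines $\psi$ on $c$, and $\psi=0$ off the cells. Let $H$ be the resulting transcript. The likelihood $P(H\mid\xi)$ is a product over the distinct cells visited. A positive answer contributes $K^{-1}I_{\{\omega\text{ live}\}}$, and a negative answer contributes one minus this quantity.

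Fix $H$ and a word $\xi$ that has positive likelihood and at least $L/3$ zeros. Assign each visited cell whose word $\omega$ is not live to the first position $i$ with $\omega_i>\xi_i$. Let $u_i$ be the number of cells assigned to $i$, so that $\sum u_i\le n$.

Change the zeros of $\xi$ in a set $I$ to ones. Live words stay live. At most $\sum_{i\in I}u_i$ further visited cells acquire live words, and all of them gave negative answers. Summing over $I$ yields

$$\sum_{\xi'}P(H\mid\xi')\ge P(H\mid\xi)\prod_{i:\,\xi_i=0}\big(1+(1-1/K)^{u_i}\big).$$

At least $L/6$ zero positions have $u_i\le6n/L$. For them, $(1-1/K)^{u_i}\ge e^{-12n/(KL)}\ge L^{-1/2}$. Bayes' rule now gives

$$P(\xi\mid H)\le(1+L^{-1/2})^{-L/6}\le e^{-\sqrt L/12}.$$

Each observation point is determined by $H$ and lies in at most one possible target. The relative position of $Q'$ in $Q_\xi$ is independent of $(\xi,H)$. Since $n/K\le L\log L$, a union bound shows that we may take

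$$\eta(L)=P\big(\mathrm{Bin}(L,1/2)<L/3\big)+L(\log L)e^{-\sqrt L/12}. \qquad ∎$$

We next nest independent mazes with deterministic parameters $K_k$, $L_k$, and $h_k\ge1$. Fix a cube $Q_0'$ with closure in the interior of $A$. Given $Q'_{k-1}$, put

$$F_{k,0}=Q'_{k-1},\qquad F_{k,i+1}=\widehat F_{k,i}.$$

Build maze $k$ in the root $F_{k,h_k}$, obtaining $\psi_k$ and $Q_k'$. Use so many cells that, with probability at least $1-2^{-k}$, every $R_\omega$ in this maze has at least a fraction $1/(2K_k)$ of its cells marked. The volumes $v_k$ of the root and $v_k'$ of the target are deterministic:

$$v_k=2^{-dh_k}v'_{k-1},\qquad v_k'=3^{-dL_k}v_k/K_k .$$

Set

$$\phi_k=\sum_{i<h_k}\chi_{F_{k,i}}+2^{-L_k}\psi_k+\chi_{Q_k'},\qquad f=-\sum_{k\ge1}\sigma_k\phi_k .$$

Each $\phi_k$ has finitely many realizations. We can therefore choose constants $\sigma_k>0$ with $\|\sigma_k\phi_k\|_{C^k}\le2^{-k}$ for all of them, which makes $f$ infinitely differentiable.

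The function $\phi_k$ vanishes outside $Q'_{k-1}$ and attains its maximum $h_k+1$ throughout $\widehat Q_k'$. The single point $t^*$ common to all targets maximizes every $\phi_k$, and no other point does. It is thus the unique minimizer of $f$.

**Lemma 6** *Suppose that $\eta(L_k)\le2^{-k}$, and let $\nu_k\le K_kL_k(\log L_k)/24$ be positive integers. For every algorithm there is a realization of $f$ with the following properties.*

*(i) Almost surely, $\min_{s\le\nu_k}\|t_s-t^*\|^d\ge4^{-d}v_k'$ for all large $k$.*

*(ii) If $K_k=o(\kappa(K_k/v_k))$, then $f\in\mathcal F_\kappa$. If $K_k$ is bounded, then $f\in\mathcal T$.*

**Proof.** Condition on the first $k-1$ mazes. Outside $Q_k'$, $f$ is a known function minus a known multiple of $\psi_k$. By Lemma 5, the algorithm visits $Q_k'$ within $\nu_k$ steps with probability at most $2^{-k}$. Since $t^*\in\widehat Q_k'$, the Borel–Cantelli lemma and Fubini's theorem give (i) for almost every realization.

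For (ii), form a nested sequence $C_1\supset C_2\supset\cdots$ as follows. For each $k$ in turn, list the cubes $F_{k,0},\ldots,F_{k,h_k-1}$, and then the cubes $Q_\omega$ for the proper prefixes $\omega$ of the word $\xi$ of maze $k$, starting with the empty word. Define a set $W_i\subset C_i$ and a number $w_i$ in each case.

- For a cube of the first kind, let $W_i=\widehat C_i$ and $w_i=|C_i|$.
- For $C_i=Q_\omega$, let $W_i$ be the union of the $\widehat c$ over marked cells $c\subset R_\omega$, and let $w_i=|C_i|/K_k$.

The $w_i$ decrease to zero. By Borel–Cantelli, almost every realization has $|W_i|\ge2^{-d-1}w_i$ for all large $i$. We claim that

$$f(x)<f(y)\qquad\text{for }x\in W_i,\ y\in A\setminus C_i. \tag{8}$$

If $C_i$ is listed under $k$, then $x$ maximizes every earlier $\phi_l$, and every later $\phi_l$ vanishes at $y$. It suffices to show that $\phi_k(x)>\phi_k(y)$. For $C_i=F_{k,h}$ we have $\phi_k(x)\ge h+1$ and $\phi_k(y)\le h$. For $C_i=Q_\omega$, a live word of rank at least $\mathrm{rk}(\omega)$ must extend $\omega$, since otherwise it has a one where $\xi$ has a zero. Thus $\psi_k(y)<\mathrm{rk}(\omega)=\psi_k(x)$. Also $\chi_{Q'_k}(y)=0$, and the first sum in $\phi_k$ is maximal at $x$. This proves (8).

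Fix $R\ge1$. For large $m$, choose $i$ with $w_{i+1}<R/m\le w_i$. By (8),

$$P(U_m^*\notin C_i)\le\exp(-2^{-d-1}R/b).$$

On the complementary event, $\|U_m^*-t^*\|^d\le d^{d/2}|C_i|$. The two monotonicity properties of $\kappa$ give

$$m|C_i|\le R\,\frac{|C_i|}{w_{i+1}},\qquad \frac{m|C_i|}{\kappa(m)}\le R\,\frac{|C_i|/w_{i+1}}{\kappa(1/w_{i+1})}. \tag{9}$$

If $C_i$ and $C_{i+1}$ are both of the first kind, then $|C_i|/w_{i+1}=2^d$. Otherwise one of them is a cube $Q_\omega$ of some maze $k$, and then

$$|C_i|/w_{i+1}\le3^dK_k,\qquad 1/w_{i+1}\ge K_k/v_k .$$

Under the first hypothesis of (ii), the second bound in (9) therefore tends to zero. Under the second hypothesis, the first bound is $O(R)$. Since $R$ is arbitrary, (ii) follows. ∎

**Proof of Theorem 1(b).** We choose the parameters of maze $k$ after those of its predecessors, omitting the subscript $k$. For an integer $\alpha\ge2$ and a large integer $n$, put

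$$\nu=\alpha n,\qquad \Lambda=\log\frac{\lambda(\nu)}{\lambda(n)},\qquad L=\Big\lfloor\frac{\Lambda}{2d\log3}\Big\rfloor,\qquad \beta=\frac n{\tau(n)}\ge1 .$$

By (3), $\Lambda\ge\log\alpha$. First fix $\alpha$ so large that, for all large $n$,

$$\Lambda\ge k,\qquad L\ge2,\qquad \eta(L)\le2^{-k}. \tag{10}$$

Regularity also gives $\Lambda\ge n/\tau(2n)\ge c_1\beta$, and hence $L\log L\ge c_2\beta\log(1+\beta)$. The positive constants $c_1,c_2$ depend only on $\lambda$ and $d$. Let $K$ be the least admissible value with $K\ge24\nu/(L\log L)$. Then

$$K\le2^d\max\Big\{1,\ \frac{24\alpha\,\tau(n)}{c_2\log(1+\beta)}\Big\}. \tag{11}$$

Since (2) fails and $\kappa$ is unbounded, there are arbitrarily large $n$ with $K\le\kappa(\lambda(n))/k$. Also, (11) gives $K/\lambda(n)\to0$. For such an $n$, taken large enough, we can choose $h\ge1$ so that

$$2^{-d}K/\lambda(n)<v\le K/\lambda(n).$$

It follows that $K\le\kappa(K/v)/k$, and that

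$$\lambda(\nu)v'\ge2^{-d}e^{\Lambda}3^{-dL}\ge2^{-d}e^{k/2}.$$

Lemma 6 now proves the assertion along the subsequence $\nu_k$. ∎

## 6 SPECIAL CLASSES OF OBJECTIVE FUNCTIONS

**Proof of Theorem 2(a).** For $\lambda(n)=an^\gamma$ we have $\tau(n)=n/\gamma$, and (2) becomes $\gamma\delta\le1$. In general, (2) and (3) imply $\kappa(\lambda(n))=O(n)$, which gives the second assertion. ∎

**Proof of Theorem 2(b).** Suppose that $\lambda(n)\le n^k$ eventually, with $k\ge1$. Then

$$\frac n{2\tau(n)}\le\log\frac{\lambda(n)}{\lambda(n/2)}=O(\log n),$$

so (2) holds for $\kappa(m)=m^{1/(2k)}$. Theorem 1(a) applies.

Otherwise there are integers $s_k\to\infty$ and numbers $\delta_k\in(0,1)$, tending to zero, with $\lambda(s_k)^{\delta_k}=s_k^2$. The function

$$\kappa(m)=\sup_k\min\{m^{\delta_k},s_k^2\}$$

is a gauge. It is $O(m^\delta)$ for every $\delta>0$, so $\mathcal F_\kappa\subset\mathcal C$. But $\kappa(\lambda(s_k))\ge s_k^2$, so (2) fails and Theorem 1(b) applies. ∎

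**Proof of Theorem 2(c).** If $\tau(n)/\log n\to\infty$, then (2) holds for a sufficiently slowly growing gauge $\kappa$, and $\mathcal T\subset\mathcal F_\kappa$.

Otherwise $\tau(n)=O(\log n)$ along a subsequence. Along it, $\beta\to\infty$ and $\log(1+\beta)\sim\log n$. Repeat the proof of Theorem 1(b) on this subsequence, with $\alpha=2$ and with no requirement involving $\kappa$. Since $\Lambda\ge c_1\beta$, (10) holds for large $n$. By (11), the $K_k$ are bounded. Lemma 6 gives a function in $\mathcal T$ on which the algorithm does not have rate $\lambda$. ∎

**Proof of Theorem 2(d).** We change only the stages of the algorithm. Let $\epsilon_i=\ell_i^{-1/(3d)}$, and let $Z_i\subset B(0,1/2)$ be an $\epsilon_i$-net of that ball with $m_i=O(\epsilon_i^{-d})$ points. Stage $i$ is now a single batch. It draws one uniform point from each ball

$$B(x+r_iz,\ \epsilon_ir_i),\qquad z\in Z_i,$$

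and moves the center to the best trial. Give these net draws the value $a_s=0$ in (5). If $n_0$ is large, then $m_i+1\le\theta\ell_i$ for all $i$. The proof of Lemma 2 therefore applies for every regular $\lambda$.

Let $f\in\mathcal R$ and $\|x-t^*\|\le r_i/16$. Some draw lies within $2\epsilon_ir_i$ of $t^*$. For large $i$, the best trial is then within $2\epsilon_ir_i/c\le r_i/32$ of $t^*$, and the stage is successful. Since $f\in\mathcal T$ and $\lambda(n_i)r_i^d\to\infty$, the starting batch ends within $r_{i_k}/16$ of $t^*$ with probability tending to one. Hence Lemma 3 holds. For the same reason, $P(U^*_{\lfloor\lambda(n)\rfloor}\notin H_n)\to0$.

The bounds on the conditional densities of the net draws in stage $i$ sum to

$$m_i\epsilon_i^{-d}\lambda'(n_i)=O\big(\ell_i^{2/3}\lambda'(n_i)\big)=o\big(\lambda(n_{i+1})-\lambda(n_i)\big).$$

Each stage is performed at most twice per cycle. If $n$ lies in round $j$, the net draws made in cycle $l$ up to step $n$ therefore have total density $o(\lambda(\min\{n_{j+1},S_{l+1}\}))$ as $l\to\infty$. By (3), $\lambda(S_{l+1})\ge2\lambda(S_l)$ and $\lambda(n_{j+1})\le2\lambda(n)$. The total over all cycles is thus $o(\lambda(n))$.

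Consequently, the net draws miss any deterministic sets of volume $O(1/\lambda(n))$ with probability tending to one. The proofs of Lemma 4 and Theorem 1(a) apply to the remaining draws.

Finally, suppose that an algorithm has rate $\lambda$ on some function and that $\lambda(n+1)\ge a\lambda(n)$ infinitely often, with $a>1$. For those $n$,

$$N_{n+1}^T\big(B(0,T)\big)\le1+N_n^T\big(B(0,Ta^{-1/d})\big).$$

In the limit, a Poisson variable of mean $bT^d$ is stochastically dominated by one plus a Poisson variable of mean $bT^d/a$. Comparing means gives a contradiction for large $T$. ∎

## REFERENCES

Auger, A., and Hansen, N. 2013. Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. arXiv:1310.7697.

Bartlett, P. L., Gabillon, V., and Valko, M. 2019. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *Algorithmic Learning Theory*. arXiv:1810.00997.

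Calvin, J. M. 1997. Average performance of a class of adaptive algorithms for global optimization. *Annals of Applied Probability* 7: 711–730.

Calvin, J. M. 1999. Polynomial acceleration of Monte-Carlo global search. In *Proceedings of the 1999 Winter Simulation Conference*.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing* 23: 1001–1018.

Gissler, A. 2026. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

Hinder, O., and Jiang, Y. 2026. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303.

Le Cam, L. 1960. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10: 1181–1197.

Meunier, L., Legheraba, I., Chevaleyre, Y., and Teytaud, O. 2021. Asymptotic convergence rates for averaging strategies. arXiv:2108.04707.

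Munos, R. 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems* 24.

Nekrutkin, V. V., and Tikhomirov, A. S. 1993. Speed of convergence as a function of given accuracy for random search methods. *Acta Applicandae Mathematicae* 33: 89–108.

Rubinstein, R. Y., and Kroese, D. P. 2004. *The Cross-Entropy Method*. New York: Springer.

Tikhomirov, A. S. 2011. Lower bounds on the convergence rate of the Markov symmetric random search. *Computational Mathematics and Mathematical Physics* 51: 1524–1538.

Zhigljavsky, A., and Žilinskas, A. 2008. *Stochastic Global Optimization*. New York: Springer.
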